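# Optimal Exploration for Kernel Treatment Effect Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an adaptive experiment, the logging policy changes the shape of the covariance operator of kernel scores. Existing tests for kernel treatment effects (KTE) treat this as a nuisance. We ask how much power a policy can gain by doing it on purpose. For finitely many contexts, any bounded characteristic kernel and a limited exploration budget, we determine the local minimax detection boundary over all adaptive designs, up to logarithmic factors. It is the lowest cost of covering the kernel by sub-kernels, each with its own allocation. Let $\kappa$ bound the variance reduction available from knowing the witness function in advance. Stable designs, including those that converge to a Neyman allocation, can need nearly $\sqrt\kappa$ times more exploration than a design that draws its allocation at random and ignores all outcomes. Reacting to outcomes, for instance by learning a witness, saves a further factor of order at most $\log^3\kappa$, and sometimes of order $\log\kappa$.

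## 1 INTRODUCTION

Kernel treatment effects compare two interventional outcome distributions through their embeddings in a reproducing kernel Hilbert space (RKHS). Zenati, Bozkurt and Gretton (2026) showed how to test them after a contextual bandit experiment. Their main obstacle is that the policy changes the directions of the score covariance as well as its size. They avoid it by learning a witness function and projecting onto it. The policy itself is taken as given.

An experimenter who chooses the policy can use this control over the covariance. Different contexts are informative about different parts of the outcome distribution, so exploration can be directed to where the witness needs it. This matters when exploration is scarce, as under a floor of order $t^{-\alpha}$, which guarantees only about $T^{1-\alpha}$ exploratory rounds out of $T$.

We therefore ask: *what is the smallest KTE that can be detected with a given exploration budget, and how much does it help to steer the policy by a learned witness?*

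Our contributions are the following.

*i)* We characterize the detection boundary of stable designs up to constants, and that of arbitrary adaptive designs up to logarithms.

*ii)* We show that stability can cost a polynomial factor, and we identify the worst-case exponent.

*iii)* We prove that almost all of this factor is recovered without looking at any outcome. No use of past outcomes gains more than a further polylogarithmic factor.

*iv)* We give a Gaussian-kernel example in which all three of our upper bounds are tight, including their logarithms.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the main results. Section 5 gives the designs, Section 6 explains the lower bounds, and Section 7 concludes. Proofs are in the appendix.

## 2 RELATED WORKS

Muandet et al. (2021) introduced embeddings of interventional distributions, and Martinez-Taboada et al. (2023) gave a doubly robust test for i.i.d. data. Zenati et al. (2026) proved validity and consistency of a test under adaptive logging. They also asked whether the benefits of stable designs (Lai and Wei, 1982; Shen et al., 2026) extend to kernel statistics. Our results show what stability costs in power.

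Design theory for estimation centres on the allocation of Neyman (1934), which also governs efficiency bounds for adaptive experiments (Armstrong, 2022; Li and Simchi-Levi, 2026). Baldi Antognini et al. (2026) derive allocation targets for estimating distribution functions. These criteria all lead to one deterministic allocation. For a fixed Gaussian design, Laurent et al. (2012) showed that the Hilbert–Schmidt norm of the covariance determines the testing rate. Our result for stable designs is a version of that fact.

Two other lines of work are closer to our arguments. The first is signal detection with many separate arms or distributions (Castro, 2014; Diakonikolas and Kane, 2016; Jamieson et al., 2016; Graf et al., 2025), where gains from uneven sampling are known. We borrow the multiscale sampling used there, which goes back to Levin's work investment strategy (Goldreich, 2017). We also borrow random-walk stopping from the search for biased coins (Chandrasekaran and Karp, 2014). In those problems the null constrains each arm separately. The KTE null constrains only a sum over contexts, whose covariance operators may overlap and need not commute.

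The second is testing under information constraints. Acharya et al. (2020) explain the value of shared randomness by a gap between a min–max and a max–min problem, and a similar gap appears here. Acharya et al. (2022) show that interaction can give a further *polynomial* gain for general families of channels. We prove that this cannot happen for exploration policies, whatever the kernel and the outcome laws.

## 3 PROBLEM STATEMENT

### 3.1 Experiments with an exploration budget

In round $t\le T$, a context $X_t\in\{1,\dots,K\}$ is drawn independently with probabilities $p_x>0$, where $K\ge2$. The policy selects $A_t\in\{a,a'\}$ using $X_t$, the past and an independent random seed. It then observes an outcome $Y_t$ whose conditional law depends only on $(X_t,A_t)$.

Each context has a fixed default action. A round is *exploratory* if the other action is played. Let $P_x$ and $P_x'$ be the outcome laws in context $x$ under the exploratory and default actions. An *environment* is a collection $(p_x,P_x,P'_x)_{x\le K}$.

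A design may use at most $m$ exploratory rounds. We let $m\to\infty$ with $T/m\to\infty$ and compare three classes of design sequences.

- **Adaptive** designs are unrestricted.
- **Blind** designs may use contexts, past actions and the seed, but no outcomes.
- **Stable** designs may use outcomes, but each $n_x/m$ must converge in probability to a constant. Here $n_x$ counts exploratory rounds in context $x$. Convergence is required only at the reference environment fixed below.

### 3.2 Target and detection boundary

**Assumption 3.1 (Outcome kernel).** The outcome space is standard Borel. The kernel $k$ is measurable, bounded and characteristic, with separable RKHS $\mathcal H$ and feature map $\phi$.

Let $\mu_x,\mu'_x$ be the mean embeddings of $P_x,P'_x$. Put $\sigma_x=1$ if the default in context $x$ is $a'$, and $\sigma_x=-1$ otherwise. The KTE is
$$\tau=\|\Psi\|,\qquad \Psi=\sum_x\sigma_xp_x(\mu_x-\mu'_x).$$

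Fix a reference environment with $\tau=0$. Let $\mathcal U_\delta$ contain the environments whose context and outcome laws are within $\delta$ of it in total variation.

**Definition 3.2.** A number $\rho>0$ is *attainable* in a class if there are $\delta>0$, designs in that class and tests such that
$$\limsup_m\sup_{\mathcal U_\delta\cap\{\tau=0\}}\Pr(\text{reject})\le0.05,\qquad 
\limsup_m\sup_{\mathcal U_\delta\cap\{m\tau^2\ge\rho\}}\Pr(\text{accept})\le0.05 .$$
The infimum of attainable values is denoted by $\rho_{\rm ad}$, $\rho_{\rm bl}$ or $\rho_{\rm st}$, according to the class.

Thus detecting a small effect $\tau$ takes about $\rho/\tau^2$ exploratory rounds. As with Neyman allocation, designs may be tuned to the reference environment. They do not know the direction of $\Psi$.

### 3.3 How a policy steers the covariance

An *allocation* is a probability vector $\nu$ with positive entries. Let $C_x$ be the covariance operator of $\phi(Y)$ under the reference law $P_x$, and define
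$$\Sigma_\nu=\sum_x\frac{p_x^2}{\nu_x}C_x .$$
A policy that explores context $x$ with probability $\varepsilon\nu_x/p_x$ gives the oracle doubly robust score the covariance $\varepsilon^{-1}\Sigma_\nu+O(1)$. In particular, $\varepsilon$-greedy exploration around the default corresponds to $\nu=p$.

For a known witness $w\in\mathcal H$, Neyman allocation gives the variance
$$\inf_\nu\langle w,\Sigma_\nu w\rangle=\Big(\sum_xp_x\|C_x^{1/2}w\|\Big)^2.\tag{1}$$
Fix an allocation $\nu^0$ and a number $\kappa\ge1$ such that
$$\Sigma_{\nu^0}\preceq\kappa\,\Sigma_\nu\quad\text{for all }\nu,\tag{2}$$
and set $L=1+\log\kappa$. Condition (2) says that knowing the witness improves on $\nu^0$ by a factor of at most $\kappa$. The uniform allocation always satisfies it with $\kappa=K$.

**Example 3.3.** Let $X$ be uniform and let the default be $a'$. Under both actions, let $Y=2X+\xi$, where $\xi$ is an independent fair bit. Take $k(y,y')=e^{-(y-y')^2/2}$.

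Informally, an effect confined to one context is found by sampling all contexts a little. An effect spread over all contexts is found most cheaply by sampling one context a lot. A random, very uneven allocation can do both.

## 4 DETECTION BOUNDARIES

A bounded operator $B\succeq0$ on $\mathcal H$ defines a sub-kernel $\langle\phi(y),B\phi(y')\rangle$. Define its cost under an allocation $\nu$ by
$$\|B\|_\nu=\|\Sigma_\nu^{1/2}B\Sigma_\nu^{1/2}\|_{\rm HS}=\|B^{1/2}\Sigma_\nu B^{1/2}\|_{\rm HS}.$$
The *single-allocation cost* and the *covering cost* are
$$\mathfrak S=\inf_\nu\|\Sigma_\nu\|_{\rm HS},\qquad
\mathfrak R=\inf\Big\{\sum_i\|B_i\|_{\nu_i}:\ B_i\succeq0,\ \sum_iB_i\succeq I\Big\}.\tag{3}$$
The second infimum is over finite families of pairs $(B_i,\nu_i)$. Throughout, $\lesssim$ and $\asymp$ hide only universal constants.

**Theorem 4.1 (Detection boundaries).** Under Assumption 3.1, at every reference environment,
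$$\rho_{\rm st}\asymp\mathfrak S,\qquad
\mathfrak R\lesssim\rho_{\rm bl}\lesssim L^2\,\mathfrak R,\qquad
L^{-1}\mathfrak R\lesssim\rho_{\rm ad}\lesssim L\,\mathfrak R .$$
Moreover, $\mathfrak R\le\mathfrak S\le2\sqrt\kappa\,\mathfrak R$.

**Corollary 4.2 (Value of looking at outcomes).** $\ \rho_{\rm ad}\le\rho_{\rm bl}\lesssim L^3\rho_{\rm ad}$.

These bounds do not involve the dimension of $\mathcal H$, and the ratios depend on $K$ only through $\kappa$. The lower bounds apply to every test statistic.

**Theorem 4.3 (Sharpness).** In Example 3.3 the smallest admissible $\kappa$ is $K$, we have $\mathfrak R\asymp1/K$, and
$$\rho_{\rm st}\asymp\frac1{\sqrt K},\qquad \rho_{\rm bl}\asymp\frac{\log^2K}{K},\qquad \rho_{\rm ad}\asymp\frac{\log K}{K}.$$

Theorem 4.1 is proved in Appendices B–D, and Theorem 4.3 in Appendix E.

**Remark 4.4 (Overlapping outcome laws).** The gap between $\mathfrak S$ and $\mathfrak R$ does not require disjoint supports. Let $X$ be uniform and $Y=X+\xi \pmod K$, with $\xi$ uniform on $\{1,\dots,\ell\}$ and $\ell\ge2$ dividing $K$. Take $k(y,y')=\mathbf 1\{y=y'\}$. Every $\Sigma_\nu$ has trace at least $1/2$ and rank at most $K$, so $\mathfrak S\ge1/(2\sqrt K)$.

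Now cover $I$ by $K/\ell$ projections $\Pi$ onto blocks of $\ell$ consecutive outcomes. Fewer than $2\ell$ contexts reach a given block. Giving each of them weight at least $1/(2\ell)$ yields $\Pi\Sigma_\nu\Pi\preceq2\ell K^{-2}\Pi$, because $\sum_xC_x\preceq I$. Hence $\mathfrak R\le2\sqrt\ell/K$ and $\mathfrak S/\mathfrak R\ge\frac14\sqrt{K/\ell}$.

## 5 PROCEDURE AND POWER

Fix $R>\mathfrak R$. Rescaling a cover in (3) gives probabilities $\gamma_i$ and pairs $(B_i,\nu_i)$ with
$$\|B_i\|_{\nu_i}<1,\qquad \sum_i\gamma_iB_i\succeq I/R.\tag{4}$$

Play the default during the first $\lfloor T/2\rfloor$ rounds, and compute the empirical estimates $\hat p_x,\hat\mu'_x$. An *estimate with allocation $\nu$ and share $s$* then explores $\lceil sm\nu_x\rceil$ fresh rounds in each context $x$. It averages their features into $\hat\mu_x$ and returns
$$\hat\Psi=\sum_x\sigma_x\hat p_x(\hat\mu_x-\hat\mu'_x).$$
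From two such estimates we form cross statistics, as in Kim and Ramdas (2024):
$$\hat z_i=m\langle\hat\Psi^{(1)},B_i\hat\Psi^{(2)}\rangle .$$
A *probe* of index $i$ with share $s$ computes $\hat z_i$ from two fresh estimates with allocation $\nu_i$. It *fires* if $\hat z_i\ge20/s$.

**Algorithm 1 (Covering design).** Set $j_*=\lceil\log_2(8\kappa^2)\rceil$. Take $\lambda=28800(j_*+1)(j_*+3)$ for the blind version and $\lambda=1.44\cdot10^6(j_*+1)$ for the adaptive version.

1. Compute all $\hat z_i$ from one pair of estimates with allocation $\nu^0$ and share $1/6$. Flag if $(\sum_i\gamma_i\hat z_i^2)^{1/2}\ge120\kappa$.
2. For $j=0,\dots,j_*$, draw $2^{j+2}$ indices independently from $\gamma$. Give these draws the share $s_j=1200/(2^j\lambda)$.
3. Run one of the following.
   - *Blind version.* Probe each draw $j_*+3$ times. Flag if at least half the probes of some draw fire.
   - *Adaptive version.* Take the draws in turn, and probe each until its non-firing probes outnumber its firing ones. Flag and stop if the next probe would take this step beyond $m/2$ exploratory rounds.
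4. Reject if any flag was raised.

**Proposition 5.1.** Each version of Algorithm 1 attains every $\rho>\lambda R$. A single probe of a multiple of $I$ gives a stable design that attains any prescribed $\rho>900\,\mathfrak S$.

The proof is in Appendix B. We have not optimized the constants.

## 6 LIMITS OF ADAPTIVITY

The lower bounds use effects proportional to $Ug$, where $U:\mathbb R^r\to\mathcal H$ is linear and $g\sim N(0,I_r)$. When the range of $U$ lies in that of $\Sigma_\nu^{1/2}$, write
$$U=\Sigma_\nu^{1/2}V_\nu,\qquad G_\nu=V_\nu^*V_\nu,$$
with the range of $V_\nu$ orthogonal to $\ker\Sigma_\nu$. The matrix $G_\nu$ is the information about $g$ under allocation $\nu$. Duality gives one Gaussian prior that is hard for all allocations at once.

**Lemma 6.1 (A common hard prior).** There is a map $U$ with $\|U\|_{\rm HS}^2\ge\mathfrak R/2$ and $\|G_\nu\|_{\rm HS}\le1$ for every $\nu$.

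This suffices for blind designs. An adaptive design can also align its allocation with the posterior mean $M$ of $g$, which plays the role of a learned witness. The next inequality limits that alignment, even for an allocation chosen after $M$ is known.

**Lemma 6.2 (Alignment inequality).** Suppose $\|G_\nu\|_{\rm HS}\le1$ for all $\nu$. Let $\beta$ be a finite-dimensional Brownian motion on a bounded interval, with its own filtration. Let $M=\int\Gamma_s\,d\beta_s\in\mathbb R^r$, where $\|\int\Gamma_s\Gamma_s^\top ds\|_{\rm HS}\le\eta$ almost surely. Then every finitely valued allocation $\hat\nu$ that is a function of $\beta$ satisfies
$$\mathbb E[M^\top G_{\hat\nu}M]\le e^2L^2\eta .$$

For a deterministic allocation the bound is $\eta$. The loss is only logarithmic because the Neyman standard deviation in (1) is an $L^1$ norm over contexts. By (2), it is comparable to an $L^q$ norm with $q=1+1/L$, and martingale square functions are bounded in $L^q$ with constant $L$. Both lemmas are proved in Appendix C.

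## 7 DISCUSSION

The directional control that complicates kernel inference also makes kernel tests cheaper. Nearly all of the saving comes from randomizing the allocation, and only a polylogarithmic factor comes from reacting to outcomes. When $\mathfrak S\gg L\mathfrak R$, every near-optimal design is unstable.

The worst-case ratio $\rho_{\rm bl}/\rho_{\rm ad}$ lies between orders $\log\kappa$ and $\log^3\kappa$, and we have not determined its exponent. The analysis is local and asymptotic, with finitely many contexts and a fixed default rule. We have not studied how to compute good covers from estimated covariances, and we report no simulations.

# APPENDIX

Appendix A lists the standard tools. Appendix B proves the upper bounds and Appendix C the operator and martingale inequalities. Appendix D proves the lower bounds, and Appendix E treats Example 3.3.

## A BACKGROUND

**Factorization** (Douglas, 1966). If bounded operators satisfy $AA^*\preceq c\,BB^*$, then $A=BD$ for some $D$ with $\|D\|^2\le c$ and range orthogonal to $\ker B$.

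**Square functions** (Burkholder, 1988). Let $1<q\le2$. A Hilbert-valued martingale with terminal value $f$ and square function $S$ satisfies $\|S\|_q\le(q-1)^{-1}\|f\|_q$. By refining partitions and using Fatou's lemma, this also holds for continuous martingales, with $S^2$ the scalar quadratic variation.

**Finite experiments** (Le Cam and Yang, 2000). Consider experiments on standard Borel spaces with a common finite parameter set. Suppose their likelihood ratios converge jointly in law to those of a Gaussian shift experiment. Then there are Markov kernels that simulate them from the Gaussian observation, with total variation error tending to zero at every parameter.

**Scores.** Let $\mathcal L=\bigoplus_xL_0^2(P_x)$, where $L^2_0$ denotes the mean-zero functions. Put
$$\Lambda h=\sum_x\sigma_xp_x\int h_x\phi\,dP_x,\qquad |h|_\nu^2=\sum_x\nu_x\|h_x\|_{L^2(P_x)}^2 .$$
With the adjoint taken in $|\cdot|_\nu$, we have $\Lambda\Lambda^*=\Sigma_\nu$. By polar decomposition, $\Lambda$ and $\Sigma_\nu^{1/2}$ have the same range. On that range, with the inverse taken on $(\ker\Sigma_\nu)^\perp$,
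$$\|\Sigma_\nu^{-1/2}u\|^2=\min\{|h|_\nu^2:\Lambda h=u\}.\tag{5}$$

## B PROOF OF THE UPPER BOUNDS

We prove Proposition 5.1. Since $j_*\lesssim L$, it implies the three upper bounds on detection boundaries in Theorem 4.1.

### B.1 A single probe

Take $\delta$ small. All limits below are uniform over $\mathcal U_\delta$. We generate exploratory outcomes from independent i.i.d. sequences, one per context. Collecting at most $m$ outcomes in requested contexts takes $O_p(m)=o_p(T)$ rounds, so the horizon suffices with probability tending to one. For large $m$, a pair of estimates with share $s$ costs at most $3sm$.

Let $\tilde\Psi=\sum_x\sigma_x\hat p_x(\mu_x-\hat\mu'_x)$ and $z_i=m\langle\tilde\Psi,B_i\tilde\Psi\rangle$. Since $T/m\to\infty$, we have $\sqrt m\|\tilde\Psi-\Psi\|\to0$ in probability. Since $k$ is bounded, each $C_x$ is continuous from total variation to the Hilbert–Schmidt norm. Hence the following hold with probability tending to one:

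- The finitely many strict inequalities $\|B_i\|_{\nu_i}<1$ and $\|B_i\|_{\nu^0}<\kappa$, which follow from (4) and (2), remain true when computed from $\hat p$ and the true covariances.
- Under the null, every $z_i\le1$.
- If $m\tau^2\ge\rho>\lambda R$, then $\sum_i\gamma_iz_i\ge\lambda$.

Condition on a first half of the experiment for which they hold.

An estimate with allocation $\nu$ and share $s$ has mean $\tilde\Psi$ and covariance at most $\Sigma_\nu/(sm)$, where $\Sigma_\nu$ is computed from $\hat p$ and the true covariances. Expanding the cross statistic into three uncorrelated terms gives
$$\mathbb E(\hat z_i-z_i)^2\le2vz_i+v^2,\tag{6}$$
with $v=1/s$ for a probe and $v=6\kappa$ in Step 1. The threshold is $20v$ in both cases. By Chebyshev's inequality, a probe fires with probability at most $0.01$ if $z_i\le v$, and at least $0.99$ if $z_i\ge300v$.

Write $\|z\|_\gamma^2=\sum_i\gamma_iz_i^2$. Averaging (6) gives $\mathbb E\|\hat z-z\|_\gamma^2\le2v\|z\|_\gamma+v^2$. So Step 1 obeys the same two bounds, with $\|z\|_\gamma$ in place of $z_i$.

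For the stable design, choose $\nu$ and $S$ with $\|\Sigma_\nu\|_{\rm HS}<S<\rho/900$. One probe of $I/S$ with allocation $\nu$ and share $1/3$ then attains $\rho$.

### B.2 Some draw carries a detectable signal

Step 1 costs at most $m/2$. It flags with probability at most $0.01$ under the null, and at least $0.99$ when $\|z\|_\gamma\ge1800\kappa$.

Consider an alternative with $\|z\|_\gamma<1800\kappa$. Let $Z=z_i/\lambda$ with $i\sim\gamma$. Then $\mathbb EZ\ge1$, and $\mathbb EZ^2\le\kappa^2$ because $\lambda\ge1800$. It follows that
$$\mathbb E[Z;\ 1/4\le Z<4\kappa^2]\ge1/2 .$$
On this range of $Z$, we have $\sum_{j=0}^{j_*}2^j\mathbf 1\{Z\ge2^{j-2}\}\ge2Z$. Therefore
$$\sum_{j=0}^{j_*}2^{j+2}\Pr(Z\ge2^{j-2})\ge4 .$$
Call a level-$j$ draw *good* if $z_i\ge2^{j-2}\lambda=300/s_j$. By independence, some draw is good with probability at least $1-e^{-4}>0.98$.

Probing every draw once costs at most $\vartheta m$, where $\vartheta=14400(j_*+1)/\lambda$. Also $1/s_j\ge1$, so under the null each probe fires with probability at most $0.01$.

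### B.3 The two versions

In the blind version put $n=j_*+3\ge6$. Step 3 costs at most $n\vartheta m=m/2$. For a null draw or a good draw, the vote is wrong with probability at most $2^n(0.01)^{n/2}=5^{-n}$. There are fewer than $2^n$ draws. The type-I error is thus at most $0.01+(2/5)^6$, and the type-II error is at most $0.02+5^{-6}$.

In the adaptive version $\vartheta=0.01$. For each draw, the number of firing probes minus the number of non-firing probes is a random walk stopped at $-1$. Under the null its expected duration is at most $1/0.98$. By Markov's inequality, Step 3 flags with probability at most $2\vartheta/0.98<0.03$.

For a good draw, the walk never reaches $-1$ with probability at least $98/99$. In that case the budget runs out and a flag is raised. Both errors are again below $0.05$. ∎

## C OPERATOR AND MARTINGALE INEQUALITIES

### C.1 Proof that $\mathfrak R\le\mathfrak S\le2\sqrt\kappa\,\mathfrak R$

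The one-element cover gives $\mathfrak R\le\mathfrak S$. For the other inequality, start from (4) and set
$$\bar\nu=\tfrac12\nu^0+\tfrac12\sum_i\gamma_i\nu_i,\qquad \bar\Sigma=\Sigma_{\bar\nu}.$$
Since $\bar\Sigma\preceq2\Sigma_{\nu^0}\preceq2\kappa\Sigma_{\nu_i}$, factorization gives $\bar\Sigma^{1/2}=\Sigma_{\nu_i}^{1/2}D_i$ with $\|D_i\|^2\le2\kappa$. Formula (5) and the inequality $\sum_i\gamma_i|h|_{\nu_i}^2\le2|h|_{\bar\nu}^2$ give $\sum_i\gamma_iD_i^*D_i\preceq2I$. Hence
$$\begin{aligned}
\|\bar\Sigma\|_{\rm HS}^2/R&\le\sum_i\gamma_i\operatorname{tr}(\bar\Sigma^2B_i)
=\sum_i\gamma_i\operatorname{tr}\big(D_i\bar\Sigma D_i^*\,\Sigma_{\nu_i}^{1/2}B_i\Sigma_{\nu_i}^{1/2}\big)\\
&\le\sqrt{2\kappa}\Big(\sum_i\gamma_i\|D_i\bar\Sigma\|_{\rm HS}^2\Big)^{1/2}\le2\sqrt\kappa\,\|\bar\Sigma\|_{\rm HS}.
\end{aligned}$$
Let $R\downarrow\mathfrak R$. ∎

### C.2 Proof of Lemma 6.1

For bounded self-adjoint $B$, define $\mathfrak R(B)$ by (3) with $B$ in place of $I$. This functional is sublinear and nonnegative, and it vanishes when $B\preceq0$. The Hahn–Banach theorem gives a linear functional $\psi\le\mathfrak R(\cdot)$ with $\psi(I)=\mathfrak R$. Thus
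$$0\le\psi(B)\le\|B\|_\nu\qquad\text{for all }B\succeq0\text{ and all }\nu .$$

Define $Q$ by $\langle w,Qw\rangle=\psi(w\otimes w)$. Then $0\preceq Q\preceq\Sigma_\nu$, and $\psi(B)=\operatorname{tr}(QB)$ for $B$ of finite rank. For finite-rank projections $\Pi_n\uparrow I$,
$$0\le\psi(I-\Pi_n)\le\operatorname{tr}((I-\Pi_n)\Sigma_\nu)\to0,$$
so $\operatorname{tr}Q=\mathfrak R$. Truncating the spectral expansion of $Q$ gives $U$ with $UU^*\preceq Q$ and $\|U\|_{\rm HS}^2\ge\mathfrak R/2$. By factorization, $V_\nu$ exists for every $\nu$.

For any linear $A:\mathbb R^r\to\mathcal H$,
$$\|V_\nu^*\Sigma_\nu^{1/2}A\|_{\rm HS}^2\le\operatorname{tr}(QAA^*)\le\|\Sigma_\nu^{1/2}AA^*\Sigma_\nu^{1/2}\|_{\rm HS}.$$
The range of $V_\nu$ lies in the closure of the range of $\Sigma_\nu^{1/2}$, so we may let $\Sigma_\nu^{1/2}A\to V_\nu$. This gives $\|G_\nu\|_{\rm HS}^2\le\|G_\nu\|_{\rm HS}$. ∎

### C.3 Proof of Lemma 6.2

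Let $W$ be a square-integrable function of $\beta$ with values in a finite-dimensional subspace of $\mathcal H$. By martingale representation, $W=\mathbb EW+\int\Phi_s\,d\beta_s$, and so
$$\mathbb E\langle W,UM\rangle=\mathbb E\int\langle\Phi_s,U\Gamma_s\rangle_{\rm HS}\,ds .$$
Put $S_x^2=p_x^2\int\|C_x^{1/2}\Phi_s\|_{\rm HS}^2ds$. On almost every path, simultaneously for all $\nu$, Cauchy–Schwarz gives
$$\int\langle\Phi_s,U\Gamma_s\rangle_{\rm HS}\,ds
\le\Big(\sum_x\frac{S_x^2}{\nu_x}\Big)^{1/2}\Big(\operatorname{tr}\Big[G_\nu\!\int\Gamma_s\Gamma_s^\top ds\Big]\Big)^{1/2}
\le\sqrt\eta\,\Big(\sum_x\frac{S_x^2}{\nu_x}\Big)^{1/2}.$$
The left side does not depend on $\nu$. Minimizing over $\nu$ on each path yields
$$\mathbb E\langle W,UM\rangle\le\sqrt\eta\ \mathbb E\sum_xS_x.\tag{7}$$

Now draw $x\sim\nu^0$ independently of $\beta$. On the product space, define
$$\bar S=S_x/\nu_x^0,\qquad \bar f=p_x\|C_x^{1/2}W\|/\nu_x^0,\qquad N^2=\inf_\nu\langle W,\Sigma_\nu W\rangle .$$
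By (1) and (2), $\|\bar f\|_1=\mathbb EN$ and $\|\bar f\|_2^2=\mathbb E\langle W,\Sigma_{\nu^0}W\rangle\le\kappa\,\mathbb EN^2$.

Take $q=1+1/L$. Apply Burkholder's inequality for each $x$, then interpolate between $L^1$ and $L^2$:
$$\mathbb E\sum_xS_x=\|\bar S\|_1\le\|\bar S\|_q\le L\|\bar f\|_q\le L\kappa^{1/(L+1)}\|N\|_2\le eL\|N\|_2.\tag{8}$$

Finally, take $W=A_{\hat\nu}M$, where $\Sigma_\nu^{1/2}A_\nu\to V_\nu$ for each of the finitely many values of $\hat\nu$. Write $\Delta=\mathbb E[M^\top G_{\hat\nu}M]$. The left side of (7) tends to $\Delta$, while $\mathbb EN^2\le\mathbb E\langle W,\Sigma_{\hat\nu}W\rangle\to\Delta$. So (7) and (8) give $\Delta\le eL\sqrt{\eta\Delta}$. ∎

## D PROOF OF THE LOWER BOUNDS

### D.1 Reduction to a Gaussian game

Let $\mathcal S=\bigoplus_x\mathcal S_x\subset\mathcal L$ be a finite-dimensional space of bounded scores. In the *Gaussian game* with parameter $h\in\mathcal S$, a player with a random seed makes $2K$ sequential queries, at least one per context. Querying $x$ returns $h_x/\sqrt K$ plus fresh standard Gaussian noise in $\mathcal S_x$. Let $\hat\nu_x$ be the fraction of queries sent to $x$. The allocation $\hat\nu$ takes values in a finite set $\mathcal N$.

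**Lemma D.1.** Suppose $\rho$ is attainable. For every $\mathcal S$ and all compact sets
$$\Theta_0\subset\mathcal S\cap\ker\Lambda,\qquad \Theta_1\subset\{h\in\mathcal S:\|\Lambda h\|^2\ge\rho\},$$
some player distinguishes $\Theta_0$ from $\Theta_1$ with errors at most $0.1$. If the designs are blind, the queries depend only on the seed. If they are stable, the queries are deterministic and $\hat\nu$ depends only on the design sequence.

*Proof.* For any player, the divergence between the transcripts under $h$ and $h'$ is at most $\max_x\|h_x-h_x'\|^2$. By Pinsker's inequality, it suffices to obtain errors at most $0.06$ on fine enough finite nets of $\Theta_0$ and $\Theta_1$.

For $h$ in these nets, replace each $P_x$ by $(1+h_x/\sqrt m)P_x$. For large $m$ this environment lies in $\mathcal U_\delta$, and $\sqrt m\,\Psi=\Lambda h$. The laws of contexts and default outcomes do not depend on $h$, so the player can generate them from the seed.

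Cut the sequence of exploratory outcomes of each context into blocks of length $b=\lceil m/K\rceil$. Open one block per context at the start, and open further blocks as the design needs them. This opens at most $\sum_x(1+\lfloor n_x/b\rfloor)\le2K$ blocks. Under the reference law, the log-likelihood ratio of a block is
$$m^{-1/2}\sum_{i\le b}h_x(Y_i)-\frac{\|h_x\|^2}{2K}+o_p(1).$$
It converges, jointly over the nets, to that of one query. By Appendix A, each block can be simulated from one query with total variation error $o(1)$. Running the design on simulated blocks changes its errors by $2K\cdot o(1)$. Take $m$ large, and spend any unused queries on context 1.

For a blind design, the blocks opened depend only on the player's seed. For a stable design with $n_x/m\to\bar\nu_x$, open $1+\lfloor K\bar\nu_x\rfloor$ blocks of context $x$ at the start. They suffice with probability tending to one at the reference environment. By contiguity, the same holds at each $h$ in the nets. ∎

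We use the lemma as follows. Take a null prior on $\mathcal S\cap\ker\Lambda$, and an alternative prior giving mass at least $0.9$ to $\{\|\Lambda h\|^2\ge\rho\}$. If $\rho$ were attainable, choosing compact sets of masses at least $0.99$ and $0.89$ would give rejection probabilities at most $0.11$ and at least $0.8$. Therefore:

> **(★)** If the two mixture laws of the transcript are within total variation $1/2$ for every player of the relevant type, then $\rho$ is not attainable.

### D.2 Priors for the composite null

The null allows effects within contexts that cancel in the aggregate. We place a wide prior on these.

**Lemma D.2.** Let $U$ map into the range of $\Lambda$, and let $\epsilon,\zeta>0$. There are a space $\mathcal S$, a linear map $H:\mathbb R^r\to\mathcal S$ with $\|\Lambda H-U\|_{\rm HS}\le\zeta$, and a centred Gaussian vector $h^0\in\mathcal S\cap\ker\Lambda$ with the following property. Under the prior
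$$h=\sqrt\epsilon\,Hg+h^0,\qquad g\sim N(0,I_r)\text{ independent of }h^0,$$
the posterior of $g$ for any player is Gaussian with covariance $(I+F_{\hat\nu})^{-1}$. Here $F_\nu\succeq0$ and $\|F_\nu-2\epsilon G_\nu\|_{\rm HS}\le\zeta$ for all $\nu\in\mathcal N$.

*Proof.* We first show that bounded scores are dense in $\ker\Lambda$. Let $\mathcal Z\subset\bigoplus_xL^2(P_x)$ be the closed subspace on which the signed measure $\sum_x\sigma_xp_xh_xP_x$ vanishes. Multiplication by $\mathbf 1\{\max_x|h_x|\le n\}$ preserves $\mathcal Z$, so its bounded elements are dense. Since $k$ is characteristic, $\ker\Lambda=\mathcal Z\cap\mathcal L$, which is closed and has finite codimension in $\mathcal Z$. A dense linear subspace intersects such a subspace densely.

Choose a linear lift of $U$ through $\Lambda$, and approximate it by a map $H$ whose values are bounded scores. Let $h^0$ have covariance $t^2I$ on a finite-dimensional space $\mathcal K\subset\ker\Lambda$ of bounded scores. Let $\mathcal S$ contain $\mathcal K$ and the range of $H$.

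The query rule contributes no parameter-dependent factor to the likelihood. The posterior of $(g,h^0)$ is therefore Gaussian, and integrating out $h^0$ gives
$$g^\top F_\nu g=\min_{f\in\mathcal K}\Big\{2\,|\sqrt\epsilon Hg+f|_\nu^2+t^{-2}\|f\|^2\Big\}.$$
As $t\to\infty$ and $\mathcal K$ increases to a dense subspace of $\ker\Lambda$, this tends to $2\epsilon\|\Sigma_\nu^{-1/2}\Lambda Hg\|^2$ by (5). Again by (5), the latter tends to $2\epsilon\,g^\top G_\nu g$ as $H$ approaches the lift. Since $r$ and $\mathcal N$ are finite, all these approximations can be made simultaneously. ∎

### D.3 Conclusion

Assume $\mathfrak R>0$, since otherwise $\mathfrak S=0$ and there is nothing to prove. Use $h^0$ as the null prior and $\sqrt\epsilon Hg+h^0$ as the alternative. Write $F=F_{\hat\nu}$, and let $M$ be the posterior mean of $g$.

The null corresponds to $g=0$. By Bayes' formula, the likelihood ratio is the prior density of $g$ at zero divided by its posterior density at zero:
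$$\det(I+F)^{-1/2}\exp\big(\tfrac12M^\top(I+F)M\big).$$
Under the alternative, $\mathbb E|M|^2=\mathbb E\operatorname{tr}(I-(I+F)^{-1})\le\mathbb E\log\det(I+F)$. So the divergence of the alternative from the null satisfies
$$2\,\mathrm{KL}\le\mathbb E[M^\top FM].\tag{9}$$
By Pinsker's inequality, (★) applies once the right side is at most $1$.

*Blind designs.* Take $U$ from Lemma 6.1. Given the seed, $F$ is deterministic and $\operatorname{Cov}M=I-(I+F)^{-1}\preceq F$. Hence $2\,\mathrm{KL}\le(2\epsilon+\zeta)^2$. Choose $\epsilon=1/4$.

*Stable designs.* Let $\nu$ be the fixed allocation from Lemma D.1, and let $(\lambda_i,e_i)$ be the nonzero eigenpairs of $\Sigma_\nu$. Give $U$ the columns $\lambda_ie_i/\|\Sigma_\nu\|_{\rm HS}^{1/2}$ for $i\le r$. Then $\|G_\nu\|_{\rm HS}\le1$, and $\|U\|_{\rm HS}^2\ge\mathfrak S/2$ when enough eigenpairs are included. The preceding bound applies with $\epsilon=1/4$.

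*Adaptive designs.* Take $U$ from Lemma 6.1 and fix the seed. Under the alternative, each answer is conditionally Gaussian given the earlier ones. Standardize the answers, and pad them with independent coordinates to a common dimension. This gives i.i.d. standard Gaussian vectors $\xi_1,\dots,\xi_{2K}$ that determine the transcript.

At query $t$ the posterior mean moves by $\Gamma_t\xi_t$, where $\Gamma_t$ is predictable and $\Gamma_t\Gamma_t^\top$ is the decrease in posterior covariance. Realize the $\xi_t$ as unit-time increments of a Brownian motion. Then $M=\int\Gamma_s\,d\beta_s$ with
$$\int\Gamma_s\Gamma_s^\top ds=I-(I+F)^{-1}\preceq F.$$
Lemma 6.2 applies with $\eta=2\epsilon+\zeta$. Since $\mathbb E|M|^2\le r$, (9) gives
$$2\,\mathrm{KL}\le2\epsilon(2\epsilon+\zeta)e^2L^2+\zeta r .$$
Choose $\epsilon=1/(4eL)$.

In all three cases $2\,\mathrm{KL}\le1$ for small $\zeta$. It remains to bound the size of the effect. Put $v=\|\Lambda H\|_{\rm HS}^2$. For $s>0$, we have $\mathbb Ee^{-s\|\Lambda Hg\|^2}\le(1+2sv)^{-1/2}$. Taking $s=150/v$ gives
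$$\Pr\big(\|\Lambda h\|^2<\epsilon v/300\big)\le\sqrt{e/301}<0.1 .$$
Apply (★) and let $\zeta\to0$. The detection boundary is at least $\epsilon\|U\|_{\rm HS}^2/300$, which gives the three lower bounds and completes the proof of Theorem 4.1. ∎

## E PROOF OF THEOREM 4.3

### E.1 The two costs

By Poisson summation, the Toeplitz matrix $(e^{-(i-j)^2/2})_{i,j\in\mathbb Z}$ has a continuous positive symbol. Hence the vectors $u_x=\phi(2x+1)-\phi(2x)$ satisfy $\|\sum_x\theta_xu_x\|^2\asymp\sum_x\theta_x^2$. Since $C_x=u_x\otimes u_x/4$,
$$\mathfrak S\asymp K^{-2}\inf_\nu\Big(\sum_x\nu_x^{-2}\Big)^{1/2}=K^{-1/2}.$$

Let $(w_x)$ be the dual basis of $(u_x)$ in their span. Then $\|w_x\otimes w_x\|_\nu=\langle w_x,\Sigma_\nu w_x\rangle=1/(4K^2\nu_x)$. Testing (2) on $w_x$ shows that $\kappa\ge\max_x1/\nu^0_x\ge K$.

Constant multiples of the operators $w_x\otimes w_x$ cover the projection onto the span, and the complementary projection costs nothing. So $\mathfrak R\lesssim1/K$, and Appendix C.1 gives the reverse bound. By Theorem 4.1, only the lower bounds on $\rho_{\rm bl}$ and $\rho_{\rm ad}$ remain, and only for large $K$.

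### E.2 A prior with unknown sparsity

Use the scores $h_x=\theta_x(2\xi-1)$, for which $\|\Lambda h\|^2\asymp|\theta|^2/K^2$. The null prior is $\theta=0$.

For the alternative, let $n=\lfloor\frac14\log_2K\rfloor$ and draw $j$ uniformly from $\{n+1,\dots,2n\}$. Put $q_j=2^{-j}$ and $t_j^2=\omega/q_j$, with $\omega$ chosen below. Independently for each $x$, set $\theta_x=t_j$ with probability $q_j$, and $\theta_x=0$ otherwise. Since $Kq_j\ge\sqrt K$, we have $|\theta|^2\ge\omega K/2$ with probability tending to one.

By (★), total variation at most $1/2$ will imply a detection boundary of order at least $\omega/K$. We use twice that $\sum_jq_j\mathbf 1\{q_j\le y\}\le2y$.

*Blind designs.* Take $\omega=n^2/100$ and fix the seed. The sufficient statistics are independent with laws $N(\sqrt{2\hat\nu_x}\,\theta_x,1)$. Call $x$ *heavy* at level $j$ if $2\hat\nu_xt_j^2>n/2$, that is, if $q_j<4\omega\hat\nu_x/n$. The prior probability that some heavy coordinate is nonzero is at most
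$$\frac1n\sum_x\frac{8\omega\hat\nu_x}{n}=0.08 .$$
Set the heavy coordinates to zero. Given $j$, the resulting mixture has chi-square divergence from the null satisfying
$$1+\chi^2=\prod_{x\text{ not heavy}}\big(1+q_j^2(e^{2\hat\nu_xt_j^2}-1)\big)\le\exp\big(2\omega2^{-n}e^{n/2}\big)\to1 .$$
The total variation is thus at most $0.08+o(1)$, and $\rho_{\rm bl}\gtrsim\log^2K/K$.

*Adaptive designs.* Take $\omega=n/200$. Let each query of $x$ reveal the next $1/K$ time units of a Brownian motion $\beta_x$ with drift $\theta_x$. The observed lengths $s_x=2\hat\nu_x$ sum to $2$. Given $j$, the likelihood ratio is
$$D_j=\prod_x\big(1-q_j+q_j\ell_x(s_x)\big),\qquad \ell_x(s)=e^{t_j\beta_x(s)-t_j^2s/2}.$$

Let $D'_j$ be the same product with each factor stopped when $\beta_x$ first reaches $1/t_j$. Let $N_j$ count the stopped factors. Up to stopping, $\ell_x\le e$. Under the null, $D_j'$ is therefore a stochastic exponential over total time $2$ with integrand at most $eq_jt_j$. Consequently
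$$\mathbb E_0D_j'=1,\qquad \mathbb E_0(D_j')^2\le\exp(2e^2\omega q_j)\to1 .$$

Each stopped factor of $D'_j$ is at most $1-q_j+eq_j$, and each factor of $D_j$ is at least $1-q_j$. So $D_j\ge D_j'(1-eq_j)^{N_j}$. The total variation at level $j$ is then
$$\mathbb E_0(1-D_j)_+\le o(1)+eq_j\,\mathbb E_0N_j,$$
uniformly over $j$ and over players.

A factor is stopped only if $q_j\le\omega\sup_{s\le s_x}\beta_x(s)^2$. Doob's inequality, applied in the player's filtration, gives
$$\sum_jq_j\,\mathbb E_0N_j\le2\omega\sum_x\mathbb E_0\sup_{s\le s_x}\beta_x(s)^2\le8\omega\sum_x\mathbb E_0s_x=16\omega .$$
Averaging over $j$ bounds the total variation by $16e\omega/n+o(1)<1/2$. Hence $\rho_{\rm ad}\gtrsim\log K/K$. ∎
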